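# A chain rule for e-values, and sequential tests of multivariate monotonicity and unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the null hypothesis that each coordinate of a $d$-dimensional observation, given all the others, has its distribution in a prescribed class. When the classes are monotone, or unimodal with given modes, we prove that every e-value for this null is a product of $d$ factors with the following property: for each set of coordinates, the product of the corresponding factors is an e-value under the constraints on that set alone. This extends the chain rule for likelihood ratios, although it cannot be obtained by conditioning. On finite alphabets, we determine all closed convex classes with a full-support member that obey the rule. Apart from one degenerate case, they are exactly the classes defined by bounds on ratios of two probabilities. The rule implies a Shearer inequality for the optimal e-power. For bounded alphabets, and alternatives that are Markov on a known subgraph of a fixed lattice, we deduce power-one tests of monotonicity and unimodality that are valid under the entire null. They attain any fixed fraction below one of the optimal growth rate, with sample size and computation nearly linear in $d$.

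## 1 Introduction

An *e-value* for a class of distributions is a nonnegative statistic $E$ whose mean is at most 1 under every member of the class. Multiplying e-values along an i.i.d. stream, and rejecting when the product reaches $1/\alpha$, gives a sequential test of level $\alpha$. Under an alternative $q$, the logarithm of the product grows at the rate $\mathbb E_q\log E$, called the *e-power*. The test has power one when this rate is positive.

Wang and Ramdas (2026) recently developed this approach for monotone and $\theta$-unimodal distributions on the line. They describe all one-observation e-values and construct power-one tests. They also identify the best e-value against monotonicity through the least concave majorant. We ask how much of the multivariate problem is determined by such one-dimensional solutions. The question matters because the direct approach, projecting the alternative onto the multivariate null, has exponentially many variables.

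Let $\mathcal P_i$ be a class of distributions on an alphabet $\mathbb A_i$, for $i\in[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, define a null on $\mathbb A=\prod_i\mathbb A_i$ by
$$\mathcal N_S=\{p:\ \text{for every }i\in S,\text{ the law of }X_i\text{ given }(X_j)_{j\ne i}\text{ lies in }\mathcal P_i\text{ almost surely}\},$$
and let $\mathcal N=\mathcal N_{[d]}$. If every $\mathcal P_i$ is the monotone class, $\mathcal N$ consists of the mass functions that are non-increasing in every coordinate. The coordinates may be dependent.

For simple classes $\mathcal P_i=\{\mu_i\}$, the answer is the chain rule
$$\frac{q(x)}{\prod_i\mu_i(x_i)}=\prod_{i=1}^d\frac{q(x_i\mid x_1,\dots,x_{i-1})}{\mu_i(x_i)}.\tag{1}$$
For each $S$, the factors indexed by $S$ multiply to an e-value for $\mathcal N_S$. This property makes sense for composite classes too.

**Definition 1.1 (Chain rule).** The classes $\mathcal P_1,\dots,\mathcal P_d$ *obey the chain rule* if every e-value $E$ for $\mathcal N$ is a product $E_1\cdots E_d$ of nonnegative functions on $\mathbb A$ such that $\prod_{i\in S}E_i$ is an e-value for $\mathcal N_S$, for every $S\subseteq[d]$.

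Thus $d$ functions must satisfy $2^d$ validity requirements at once. Revealing the coordinates one at a time, as in (1), already fails for monotonicity on $\{0,1\}^2$ (Section 5.1). Our main results are as follows.

- **(Chain rule for shape constraints)** On finite alphabets, the rule holds for all *density-ratio classes* with a full-support member. These are the classes defined by inequalities $p(y)\ge r(x,y)p(x)$, and they include the monotone and $\theta$-unimodal classes. For those two classes it also holds on the integers and, almost everywhere, for Lebesgue densities.
- **(All nulls with a chain rule)** Among closed convex classes on finite alphabets with a full-support member, there is only one other case, and it is degenerate. In particular, $d\ge2$ copies of a class obey the rule if and only if it is a density-ratio class.
- **(Sequential tests in high dimension)** For density-ratio classes on finite alphabets, every test supermartingale splits over the coordinates. Against Markov alternatives of bounded degree, small local projections attain a fraction of the optimal growth rate that does not depend on $d$. On known lattice graphs this fraction can be made arbitrarily close to one.

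Ramdas (2026) and Degenne and Serré (2026) study the existence of power-one tests and their optimal rates for general nulls. Our concern is the structure of the e-values. Larsson, Ramdas and Ruf (2025b) represent e-values for finitely constrained nulls *additively*. Clerico (2026) obtains a multiplicative representation when the constraints hold conditionally on the past. Our constraints condition on all the other coordinates, so there is no time order to use. For simple classes, our inequality for the e-power is Shearer's inequality (Chung et al., 1986; Madiman and Tetali, 2010).

In property testing, the distance to monotonicity has been bounded by a sum over directions, in Hamming distance (Dodis et al., 1999) and in $L^2$ (Ferreira Pinto, 2024; Fei and Ferreira Pinto, 2025). Those are numerical inequalities, whereas Definition 1.1 asks for a pointwise factorization. Our main tool is a coupling of maximal entropy. Its conditional independence is a version of the Markov property of Schrödinger bridges (Léonard, 2014). Maximal-entropy couplings also appear in entropic treatments of sumset inequalities (Lau and Nair, 2023). Related Plünnecke-type inequalities are given by Gyarmati, Matolcsi and Ruzsa (2008) and by Nair, Namayandeh and Zhu (2026).

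**Notations.** We identify discrete distributions with their mass functions. The polar $\mathcal P^\circ$ is the set of all e-values for $\mathcal P$. The *cone* of $\mathcal P$ is $\{tp:t\ge0,\ p\in\mathcal P\}$. A vector is *positive* if all its entries are strictly positive. We write $x_S=(x_i)_{i\in S}$, $x_{<i}=(x_1,\dots,x_{i-1})$ and $\mathbb A_S=\prod_{i\in S}\mathbb A_i$. Pointwise minimum and maximum are $\wedge$ and $\vee$, and $H$ is Shannon entropy. Always $\alpha\in(0,1)$.

**Paper organization.** Section 2 proves the chain rule and its converse, and Section 3 derives the sequential tests. Section 4 treats infinite alphabets. Section 5 shows why two classical arguments fail here. Auxiliary proofs are in Appendix A.

## 2 One-observation chain rule on finite alphabets

Throughout Sections 2 and 3, each $\mathbb A_i$ is finite, and each $\mathcal P_i$ is closed and convex with a positive member $\mu_i$. Then $\mathcal N_S$ is closed and convex and contains $\mu=\bigotimes_i\mu_i$. In particular, its e-values are bounded by $1/\mu$.

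### 2.1 Density-ratio classes and the main theorem

We use the duality between e-power and reverse information projection (Larsson, Ramdas and Ruf, 2025a). In our setting it states that, for every distribution $q$,
$$\kappa_S(q):=\min_{p\in\mathcal N_S}D_{\rm KL}(q\|p)=\max_{E\in\mathcal N_S^\circ}\mathbb E_q\log E<\infty.\tag{2}$$
We write $\kappa=\kappa_{[d]}$ and $\kappa_i=\kappa_{\{i\}}$.

We also need the projection in unnormalized form. Let $C$ be the cone of a closed convex class with a positive member. For a positive vector $q$, the strictly convex function $p\mapsto\sum(p-q\log p)$ has a unique minimizer $T_Cq$ on $C$. By the first-order conditions, $T_Cq$ is the unique positive $p\in C$ satisfying
$$\sum p=\sum q,\qquad \sum (q/p)\,p'\le\sum p'\quad\text{for all }p'\in C.\tag{3}$$
Hence $T_C$ is positively homogeneous, preserves sums, and fixes the positive members of $C$. If $q$ is a distribution, $T_Cq$ is its reverse information projection and $q/T_Cq$ is an e-value.

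**Definition 2.1.** A class $\mathcal P$ is a *density-ratio class* if, for some finite nonnegative function $r$,
$$\mathcal P=\{p:\ p(y)\ge r(x,y)\,p(x)\text{ for all }x,y\}.$$
It is *conditionally simple* if, for some positive distribution $\nu$ and some partition of the alphabet, it consists of all $p$ with $p/\nu$ constant on each cell.

The first name is borrowed from robust Bayesian analysis, where it refers to the special case studied by DeRobertis and Hartigan (1981). Examples of density-ratio classes include:

- monotonicity on any partial order, with $r(x,y)=\mathbf 1\{y\le x\}$;
- $\theta$-unimodality, with $r(x,y)=\mathbf 1\{y\text{ lies between }\theta\text{ and }x\}$;
- monotonicity of $p/\nu$ for a fixed positive $\nu$;
- Bernoulli laws whose parameter lies in a given closed interval;
- conditionally simple classes, such as simple nulls and symmetry about a given point.

**Theorem 2.2 (Chain rule and its converse).** *Let $\mathcal P_1,\dots,\mathcal P_d$ be closed convex classes on finite alphabets, each with a positive member. The following are equivalent.*

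*(a) The classes obey the chain rule.*

*(b) For every $q$, and all weights $w_S\ge0$ with $\sum_{S\ni i}w_S\ge1$ for each $i$,*
$$\kappa(q)\le\sum_{S\subseteq[d]}w_S\,\kappa_S(q).\tag{4}$$

*(c) For every $q$, $\ \kappa(q)\le\sum_i\kappa_i(q)$.*

*(d) Either all the classes are density-ratio classes, or all but one are conditionally simple.*

Sections 2.2 and 2.3 prove (a) for density-ratio classes. The degenerate second case of (d) follows by ordinary conditioning (Appendix A.1). Section 2.4 proves (a)⇒(b), and (b)⇒(c) is immediate. Section 2.5 proves (c)⇒(d).

### 2.2 Polar of a density-ratio null

Suppose that every $\mathcal P_i$ is a density-ratio class. We describe it by the largest possible function,
$$r_i(x,y)=\inf\{p(y)/p(x):p\in\mathcal P_i,\ p(x)>0\},$$
which satisfies $r_i(x,x)=1$ and $r_i(x,y)\ge r_i(x,z)r_i(z,y)$. For $x,y\in\mathbb A$, put $r_S(x,y)=\prod_{i\in S}r_i(x_i,y_i)$ and $r=r_{[d]}$. Changing one coordinate at a time gives
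$$p(y_S,x_{S^c})\ge r_S(x,y)\,p(x)\qquad\text{for all }p\in\mathcal N_S.\tag{5}$$
It follows that $\mathcal N$ is the density-ratio class defined by $r$. In particular, it is a polytope.

**Proposition 2.3.** *A function $E\ge0$ belongs to $\mathcal N^\circ$ if and only if there are distributions $k(\cdot\mid y)$ on $\mathbb A$, one for each $y\in\mathbb A$, such that*
$$E(x)\le E^k(x):=\sum_yk(x\mid y)\,r(x,y)\quad\text{for all }x.$$

*Proof.* For $p\in\mathcal N$, (5) gives
$$\mathbb E_pE^k=\sum_{x,y}k(x\mid y)\,r(x,y)\,p(x)\le\sum_{x,y}k(x\mid y)\,p(y)=1.\tag{6}$$
Conversely, let $E\in\mathcal N^\circ$ and $\lambda\ge0$. The function $v(y)=\max_x\lambda(x)r(x,y)$ dominates $\lambda$. It lies in the cone of $\mathcal N$, because $r(x,y')\ge r(x,y)r(y,y')$. Therefore
$$\sum\lambda E\le\sum vE\le\sum v=\max_k\sum\lambda E^k.$$
So no hyperplane separates $E$ from the closed convex set of functions dominated by some $E^k$. ∎

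### 2.3 Factorization via a maximal-entropy coupling

By compactness, each $E\in\mathcal N^\circ$ is dominated by a pointwise maximal $E'\in\mathcal N^\circ$. Given a factorization of $E'$, multiplying its first factor by $E/E'$ gives one of $E$, where $0/0=0$. It therefore suffices to factorize maximal e-values.

**Lemma 2.4.** *Let $E\in\mathcal N^\circ$ be maximal. There are a positive $p\in\mathcal N$ and a random pair $(X,Y)$ in $\mathbb A^2$ such that:*

*(i) $X$ has mass function $pE$, and $Y$ has mass function $p$;*

*(ii) $p(Y)=r(X,Y)\,p(X)$ almost surely;*

*(iii) for every $S$, $X_S$ and $Y_{S^c}$ are conditionally independent given $Z=(Y_S,X_{S^c})$.*

*Proof.* For each $x$, some vertex $p^x$ of $\mathcal N$ satisfies $p^x(x)>0$ and $\mathbb E_{p^x}E=1$. Otherwise $E(x)$ could be increased slightly. The average $p$ of these vertices is positive, and $\mathbb E_pE=1$.

By maximality and Proposition 2.3, $E=E^k$ for some $k$. For this $p$, equality holds in (6). Hence the joint law $p(y)k(x\mid y)$ satisfies (ii), and its first marginal is $pE$. The laws satisfying (i) and (ii) thus form a nonempty compact set. Let $\pi$ have maximal entropy in this set, and let $(X,Y)\sim\pi$.

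Fix $S$, and identify $(x,y)$ with the triple $(x_S,z,y_{S^c})$, where $z=(y_S,x_{S^c})$. By (5),
$$p(y)\ge r_{S^c}(x,y)\,p(z)\ge r(x,y)\,p(x).$$
Since $p$ is positive, the equality in (ii) is equivalent to the two equalities
$$p(z)=r_S(x,y)\,p(x),\qquad p(y)=r_{S^c}(x,y)\,p(z).$$
The first involves only $(x_S,z)$, which determines $x$. The second involves only $(z,y_{S^c})$, which determines $y$.

Let $\pi'$ give $(X_S,Z)$ and $(Z,Y_{S^c})$ the same laws as $\pi$ does, but make $X_S$ and $Y_{S^c}$ independent given $Z$. Then $\pi'$ satisfies (i) and (ii), and
$$H(\pi')=H(\pi)+I_\pi(X_S;Y_{S^c}\mid Z).$$
By maximality, the conditional mutual information vanishes. This is (iii). ∎

We write conditional mass functions under $\pi$ as $\pi(x_i\mid x_{<i},y)$, and so on. On conditioning events of probability zero, they are taken to be arbitrary mass functions.

**Theorem 2.5 (Explicit factors).** *In the setting of Lemma 2.4, let $E_i(x)=0$ if $E(x)=0$. Otherwise define*
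$$\log E_i(x)=\sum_{y:\,\pi(x,y)>0}\pi(y\mid x)\,\log\frac{r_i(x_i,y_i)\,\pi(x_i\mid x_{<i},y)}{\pi(y_i\mid y_{<i},x)}.\tag{7}$$
*Then $E=E_1\cdots E_d$, and $\prod_{i\in S}E_i\in\mathcal N_S^\circ$ for every $S$.*

*Proof.* On the support of $\pi$, the $d$ fractions in (7) are positive. By (i) and (ii), their product is
$$r(x,y)\,\frac{\pi(x\mid y)}{\pi(y\mid x)}=r(x,y)\,\frac{p(x)E(x)}{p(y)}=E(x).$$
This proves the first claim.

Fix a nonempty $S$ and put $a(x,y)=\prod_{i\in S}\pi(x_i\mid x_{<i},y)$. Summing over the variables $x_i$, $i\in S$, in decreasing order of $i$ shows that
$$\sum_{x_S}a(x,y)=1\quad\text{for all }x_{S^c}\text{ and }y.\tag{8}$$
Let $E(x)>0$. The denominators in (7) contribute to $\sum_{i\in S}\log E_i(x)$ the amount
$$\sum_{i\in S}H(Y_i\mid Y_{<i},X=x)\le H(Y_S\mid X=x),$$
where we used that conditioning reduces entropy. Together with Jensen's inequality, this gives
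$$\prod_{i\in S}E_i(x)\le\exp\mathbb E\left[\log\frac{r_S(x,Y)\,a(x,Y)}{\pi(Y_S\mid x)}\ \middle|\ X=x\right]\le\sum_{y:\,\pi(x,y)>0}r_S(x,y)\,a(x,y)\,\frac{\pi(y\mid x)}{\pi(y_S\mid x)}.$$
Let $b(\cdot\mid z)$ be the law of $Y_{S^c}$ given $Z=z$. By (iii), the last fraction equals $b(y_{S^c}\mid z)$, where $z=(y_S,x_{S^c})$.

Now take any $p'\in\mathcal N_S$. Multiply by $p'(x)$, sum over $x$, and use $r_S(x,y)p'(x)\le p'(z)$ from (5). By (8),
$$\mathbb E_{p'}\prod_{i\in S}E_i\le\sum_zp'(z)\sum_{y_{S^c}}b(y_{S^c}\mid z)\sum_{x_S}a(x,y)=1.\qquad∎$$

For simple classes, condition (ii) holds for every pair. The maximal-entropy coupling is then the independent one, and (7) reduces to (1).

### 2.4 Splitting the optimal e-power

**Corollary 2.6.** *Suppose the chain rule holds. For every $q$ there are $c_1,\dots,c_d\ge0$ such that*
$$\sum_{i=1}^dc_i=\kappa(q),\qquad\sum_{i\in S}c_i\le\kappa_S(q)\quad\text{for all }S.$$
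*Consequently (4) holds.*

*Proof.* Factorize an e-value that attains (2) for $\mathcal N$. Its factors are positive on the support of $q$, so $c_i=\mathbb E_q\log E_i$ is finite. Both displayed relations follow from (2). Since $\kappa_{[d]\setminus\{i\}}(q)\le\kappa(q)$, they imply $c_i\ge0$. Finally,
$$\sum_Sw_S\kappa_S(q)\ge\sum_ic_i\sum_{S\ni i}w_S\ge\kappa(q).\qquad∎$$

For product alternatives, $\kappa_S=\sum_{i\in S}\kappa_i$. So (4) is an equality for them whenever $\sum_{S\ni i}w_S=1$ for all $i$.

### 2.5 Necessity of density-ratio constraints

In this subsection, $C$ and $D$ are cones of closed convex classes with a positive member. Call such a cone a *lattice* if it contains $u\wedge v$ and $u\vee v$ for any two positive members $u,v$. Call it *flat* if it contains every nonnegative vector in its linear span. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 2.7.** *A class is a density-ratio class if and only if its cone is a lattice. If its cone is a flat lattice, the class is conditionally simple.*

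**Lemma 2.8.** *If $C$ is not flat, there are a positive $p\in C$ and a vector $a$ with entries of both signs such that, for $|t|\le1$, the vector $p+ta$ is positive and*
$$T_C(p+ta)=p+(t\wedge0)\,a.$$

The idea is that (c) forces the projection onto one class to preserve the constraints of another. The corner in Lemma 2.8 then produces minima and maxima in the second class.

*Proof of (c)⇒(d) in Theorem 2.2.* Fix $i\neq j$, and let $C$ and $D$ be the cones of $\mathcal P_i$ and $\mathcal P_j$.

**Step 1: projecting columns preserves the row constraints.** First, (c) holds for the pair $(\mathcal P_i,\mathcal P_j)$. To see this, apply (c) to $q\otimes\bigotimes_{l\ne i,j}\mu_l$, for a law $q$ on $\mathbb A_i\times\mathbb A_j$. The terms with $l\ne i,j$ vanish, and the other two are at most their two-coordinate counterparts. The left side is at least its counterpart, because taking marginals preserves the null and decreases divergence.

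We claim the following.

$(*)$ If a positive array $q(x,y)$ has all its rows $q(x,\cdot)$ in $D$, then so does the array $\tilde q$ with columns $\tilde q(\cdot,y)=T_C\,q(\cdot,y)$.

Normalize $q$ to a distribution. The projection problem separates over columns, so $\tilde q$ is the unique divergence minimizer under the column constraints. The row term in (c) is zero. Hence the minimum under both sets of constraints is no larger, and it must also be attained at $\tilde q$. This proves $(*)$. The same statement holds with $C$ and $D$ exchanged.

**Step 2: if $C$ is not flat, then $D$ is a lattice.** Take $p,a$ from Lemma 2.8, and put $\beta=\max(a/p)>0$ and $\gamma=-\min(a/p)>0$. For positive $v,v'\in D$, set
$$u=\frac{\gamma v+\beta v'}{\beta+\gamma},\qquad t=\frac{v-v'}{\beta+\gamma},$$
so that $v=u+\beta t$ and $v'=u-\gamma t$. Suppose $v'/v$ is close enough to 1 that $|t|\le u$.

Each row of the array $p(x)u(y)+a(x)t(y)$ is a positive multiple of a convex combination of $v$ and $v'$. Projecting its columns gives $p(x)u(y)+a(x)(t(y)\wedge0)$. Apply $(*)$ to rows where $a/p$ is largest and smallest. We get
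$$u+\beta(t\wedge0)=u\wedge v\in D,\qquad u-\gamma(t\wedge0)=u\vee v'\in D.$$
Taking $v=w$ in the first relation and $v'=w$ in the second, we obtain, for positive $w,w'\in D$ and all small $\varepsilon>0$,
$$w\wedge\big(w+\varepsilon(w'-w)\big)\in D,\qquad w\vee\big(w+\varepsilon(w'-w)\big)\in D.\tag{9}$$

Let $f,g\in D$ be positive. Choose $w$ of smallest sum in the compact set $K=\{w\in D:f\wedge g\le w\le f\vee g\}$. For $w'\in\{f,g\}$, the first vector in (9) lies in $K$, so it equals $w$. Thus $w\le f$ and $w\le g$, which gives $f\wedge g=w\in D$. A member of $K$ with largest sum gives $f\vee g\in D$ in the same way.

**Step 3: if both cones are flat, one class is conditionally simple.** Since $C$ is flat, $T_Cq$ is an interior minimizer over the span of $C$, with positive definite Hessian. By the implicit function theorem, $T_C$ is smooth on the positive orthant.

Suppose its second derivative vanishes everywhere. By homogeneity $T_C$ is linear. It maps positive vectors to positive vectors, so it preserves order. For positive $f,g\in C$ we get $T_C(f\vee g)\ge f\vee g$. Both sides have the same sum, so they are equal. The same argument applies to $f\wedge g$. Thus $C$ is a flat lattice, and Lemma 2.7 applies.

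Otherwise, there are a positive $p$, a vector $a$ and an index $x$ such that $\phi(s)=T_C(p+sa)(x)$ has $\phi''(0)\ne0$. Let $W$ be the span of $D$, let $\nu=\mu_j$, and let $t\in W$. For small $|\varepsilon|$, the array $p\otimes\nu+\varepsilon\,a\otimes t$ is positive with rows in $D$. So $(*)$ gives $\nu\,\phi(\varepsilon t/\nu)\in W$. Differentiating twice at $\varepsilon=0$ gives $t^2/\nu\in W$.

The space $W/\nu$ therefore contains the constants and is closed under squaring. By the Stone–Weierstrass theorem on a finite set, it consists of all functions constant on the cells of a partition. Hence $\mathcal P_j$ is conditionally simple.

**Step 4.** Suppose $\mathcal P_j$ is not a density-ratio class, so that $D$ is not a lattice. By Step 2, $C$ is flat. If $D$ is not flat, Step 2 with the roles exchanged shows that $C$ is also a lattice. If $D$ is flat, Step 3 applies. In either case $\mathcal P_i$ is conditionally simple. Since $i\ne j$ was arbitrary, (d) follows. ∎

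For example, consider convex non-increasing mass functions on $\{0,1,2\}$. Their cone contains $(2,1,0)$ and $(1,1,1)$, but not the minimum $(1,1,0)$. Hence two copies of this class do not obey the chain rule. Nor do two copies of the null "mean at most $1/2$", whose cone contains $(3,3,0)$ and $(3,0,1)$ but not their maximum.

## 3 Sequential tests in high dimension

In this section all the $\mathcal P_i$ are density-ratio classes, and we observe i.i.d. vectors $X^1,X^2,\dots$ in $\mathbb A$. A *test supermartingale* for a class is a nonnegative process, started at 1, that is a supermartingale under every member of the class.

### 3.1 Splitting a test supermartingale

**Theorem 3.1 (Sequential chain rule).** *Every test supermartingale $(M_n)$ for $\mathcal N$ in the data filtration can be written as $M_n=\prod_iM_{n,i}$, where $\big(\prod_{i\in S}M_{n,i}\big)_n$ is a test supermartingale for $\mathcal N_S$, for every $S$. Define*
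$$V_n=\min\Big\{d-|S|:\ \prod_{i\in S}M_{n,i}<1/\alpha\Big\}.$$
*Under any distribution $q$, with probability at least $1-\alpha$, we have $\#\{i:q\notin\mathcal N_{\{i\}}\}\ge V_n$ for all $n$.*

*Proof.* Positive laws are dense in $\mathcal N$ and give every history positive probability. So at each history, $M_n/M_{n-1}$ is an e-value for $\mathcal N$ as a function of $X^n$, with $0/0=1$. Factorize it, and let $M_{n,i}$ be the running product of the $i$th factors. The last claim is Ville's inequality for $S=\{i:q\in\mathcal N_{\{i\}}\}$. ∎

The bound $V_n$, in the style of Goeman and Solari (2011), is found by sorting $d$ numbers. It is at least 1 exactly when $M_n\ge1/\alpha$, so it comes at no loss to the global test. Finding the factors still requires a computation on all of $\mathbb A$. The next tests avoid this.

### 3.2 Power-one tests against Markov alternatives

Under an alternative $q\notin\mathcal N$, no test supermartingale has growth rate above $\kappa(q)$. Also, every level-$\alpha$ power-one test has $\mathbb E_q\tau\ge\log(1/\alpha)/\kappa(q)$. Both are the classical bounds for testing $q$ against the minimizer in (2).

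Without assumptions on the alternative, testing monotonicity on $\{0,1\}^d$ requires exponentially many samples (Aliakbarpour et al., 2019). We therefore seek power against graphical alternatives, while keeping the whole null.

Let $G$ be a graph on $[d]$, and let $\partial B$ be the set of neighbors of $B$ outside $B$. Call $q$ *Markov on $G$* if, for every $B$, the law of $X_B$ given $X_{B^c}$ depends only on $X_{\partial B}$. Let $\mathsf S$ be a random subset of $[d]$ with $\mathbb P(i\in\mathsf S)\ge\rho>0$ for every $i$. Let $w_B$ be the probability that $B$ is a connected component of the subgraph induced by $\mathsf S$.

For each $B$ with $w_B>0$, form the add-one estimate
$$\hat q_{B,k}(u\mid z)=\frac{1+\#\{j<k:X^j_B=u,\ X^j_{\partial B}=z\}}{|\mathbb A_B|+\#\{j<k:X^j_{\partial B}=z\}}.$$
Let $\hat p_{B,k}(\cdot\mid z)$ be its projection (3) onto the null on $\mathbb A_B$ defined by $(\mathcal P_i)_{i\in B}$. Put
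$$E_{B,k}(x)=\frac{\hat q_{B,k}(x_B\mid x_{\partial B})}{\hat p_{B,k}(x_B\mid x_{\partial B})},\qquad M_n=\prod_{k=1}^n\prod_BE_{B,k}(X^k)^{w_B}.$$
Multiplying over separated blocks follows the coding method of Besag (1974). Inequality (4) is what compares the result with the global optimum. Define
$$R=\sum_Bw_B|\mathbb A_{B\cup\partial B}|,\qquad L=\sum_i\log\frac1{\min\mu_i},\qquad\tau=\inf\{n:M_n\ge1/\alpha\}.$$

**Theorem 3.2 (Power-one test from local projections).** *The process $(M_n)$ is a test supermartingale for all of $\mathcal N$. Let $q\notin\mathcal N$ be Markov on $G$, and write $\kappa=\kappa(q)$. Under $q$,*
$$\liminf_{n\to\infty}\frac{\log M_n}{n}\ge\rho\kappa\quad\text{almost surely},$$
*and $\mathbb E_q\tau$ is finite, with*
$$\rho\kappa\,\mathbb E_q\tau\le\log(1/\alpha)+L+R\log(1+\mathbb E_q\tau).\tag{10}$$
*In particular,*
$$\mathbb E_q\tau\le\frac2{\rho\kappa}\Big\{\log\frac1\alpha+L+R\log\Big(1+\frac{2R}{\rho\kappa}\Big)\Big\}.\tag{11}$$

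*Proof.* Fix the past and a realization of $\mathsf S$, and multiply the $E_{B,k}$ over its components. Only the factor indexed by $B$ depends on $x_B$. Under any $p\in\mathcal N$, its mean given $X_{B^c}$ is at most 1. Removing the factors one at a time shows that the product is an e-value. The function $\prod_BE_{B,k}^{w_B}$ is the geometric mean of these products over $\mathsf S$, so it is an e-value too. This proves validity.

Under $q$, write
$$\log E_{B,k}(X^k)=U_{B,k}-\log\frac{q(X^k_B\mid X^k_{\partial B})}{\hat q_{B,k}(X^k_B\mid X^k_{\partial B})},\qquad U_{B,k}=\log\frac{q(X^k_B\mid X^k_{\partial B})}{\hat p_{B,k}(X^k_B\mid X^k_{\partial B})}.$$
By the Markov property, the mean of $U_{B,k}$ given the past is the divergence from $q$ to the law $q(x_{B^c})\,\hat p_{B,k}(x_B\mid x_{\partial B})$. This law lies in $\mathcal N_B$, so the mean is at least $\kappa_B(q)$. Since $\sum_{B\ni i}w_B\ge\rho$, inequality (4) shows that $U_k=\sum_Bw_BU_{B,k}$ has conditional mean at least $\rho\kappa$.

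On $m$ letters, the add-one rule gives a string of length $n$ at least $\binom{n+m-1}{m-1}^{-1}\ge(n+1)^{-m}$ times its probability under any i.i.d. law. Applying this to each block and each value of its boundary gives
$$\log M_n\ge\sum_{k\le n}U_k-R\log(n+1).\tag{12}$$

Being an e-value, $E_{B,k}$ is at most $\prod_{i\in B}1/\min\mu_i$. Hence each step multiplies $M_n$ by at most $e^L$. It also follows that $\hat p_{B,k}\ge c/k$ for a constant $c>0$, so $|U_k|=O(\log(k+1))$. The martingale strong law and (12) now give the growth rate.

Let $t_n=\mathbb E_q(\tau\wedge n)$. We have $\log M_{\tau\wedge n}\le\log(1/\alpha)+L$. Optional stopping in (12) and Jensen's inequality give
$$\rho\kappa\,t_n\le\log(1/\alpha)+L+R\log(1+t_n).$$
Thus $(t_n)$ is bounded, and monotone convergence gives (10). For (11), use $\log(1+t)\le\log s+t/s$ with $s=1+2R/(\rho\kappa)$. ∎

**Corollary 3.3 (Nearly optimal growth on lattices).** *Fix $\varepsilon\in(0,1)$ and positive integers $m,a$. Let each $\mathcal P_i$ be the monotone or $\theta_i$-unimodal class on at most $a$ points. Let $G$ be a known subgraph of the lattice $\mathbb Z^m$ with $d$ vertices. There is a test supermartingale for $\mathcal N$ with growth rate at least $(1-\varepsilon)\kappa(q)$ under every $q\notin\mathcal N$ that is Markov on $G$, and*
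$$\mathbb E_q\tau\le C\,\frac{\log(1/\alpha)+d\log(2+d/\kappa(q))}{\kappa(q)}.$$
*Each observation requires at most $Cd$ projections, each on at most $C$ points. Here $C$ depends only on $\varepsilon,m,a$.*

*Proof.* We use the shifting device of Baker (1994). Let $h=\lceil m/\varepsilon\rceil$, and draw $J$ uniformly modulo $h$. Form $\mathsf S$ by deleting the vertices that have a lattice coordinate congruent to $J$. We may take $\rho=1-\varepsilon$. There are at most $hd$ possible components, and each has $|B\cup\partial B|\le(h+1)^m$. With uniform $\mu_i$, both $R$ and $L$ are $O(d)$. Apply Theorem 3.2. ∎

These projections are ordinary isotonic regressions (Robertson, Wright and Dykstra, 1988). No mixing condition or bound on the interaction strength of $q$ is needed.

The linear dependence on $d$ cannot be improved by more than logarithmic factors. Chakrabarty et al. (2025, Theorem 2 and its proof) show that $\tilde\Omega(d/\delta^2)$ samples are needed to distinguish monotone product laws on $\{0,1\}^d$ from product laws at total variation distance at least $\delta$ from monotonicity. The latter have $\kappa\ge2\delta^2$ by Pinsker's inequality.

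### 3.3 Power-one tests when the graph is unknown

**Proposition 3.4.** *Let $1\le\Delta<d$ and $a=\max_i|\mathbb A_i|$. There is a randomized test supermartingale for $\mathcal N$ that uses at most $d^{\Delta+1}$ one-dimensional projections per observation. It satisfies the conclusions of Theorem 3.2 under every $q\notin\mathcal N$ that is Markov on some graph of maximum degree at most $\Delta$, with*
$$\rho=\frac1{e(\Delta+1)},\qquad R=d\,a^{\Delta+1},\qquad\text{and }L\text{ replaced by }L+\Delta d\log d.$$

*Proof.* At time $k$, draw a fresh set $\mathsf S_k$ that contains each vertex independently with probability $1/(\Delta+1)$. For each $i$ and each $\Delta$-subset $J$ of $[d]\setminus\{i\}$, call $(i,J)$ *active* if $i\in\mathsf S_k$ and $J\cap\mathsf S_k=\emptyset$. This has probability at least $\rho$.

Let $W_{n,i,J}$ be the running product of the e-values of Section 3.2 for the block $\{i\}$ with boundary $J$. Here both betting and counting take place only at active times. Define
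$$M_n=\prod_i\Big\{\tbinom{d-1}{\Delta}^{-1}\sum_JW_{n,i,J}\Big\}.$$
Given the past and $\mathsf S_n$, the ratio $M_n/M_{n-1}$ is a product over $i\in\mathsf S_n$. Its $i$th factor is an e-value in $x_i$, and depends otherwise only on coordinates outside $\mathsf S_n$. So the ratio is an e-value for $\mathcal N$, and it is at most $e^L$.

Under $q$, keep for each $i$ a single $J$ that contains its true neighbors. This loses at most $\Delta d\log d$ in $\log M_n$. The corresponding $U_k$ has conditional mean at least $\rho\sum_i\kappa_i(q)\ge\rho\kappa(q)$. The rest of the proof of Theorem 3.2 applies unchanged. ∎

## 4 Extensions to integer-valued and continuous distributions

We now return to the sample spaces of Wang and Ramdas (2026). In the continuous case, $\mathcal N_S$ consists of the Lebesgue densities that have the required shape along almost every line in each direction $i\in S$.

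**Theorem 4.1 (Chain rule for monotonicity and unimodality).**

*(i) The chain rule holds if each $\mathcal P_i$ is the monotone class on $\mathbb Z^{\ge0}$ or the $\theta_i$-unimodal class on $\mathbb Z$.*

*(ii) It holds, with $E=\prod_iE_i$ almost everywhere, if each $\mathcal P_i$ is the class of non-increasing densities on $[0,\infty)$ or of $\theta_i$-unimodal densities on $\mathbb R$.*

*Proof of (i).* Translate so that every mode is 0, and let $E\in\mathcal N^\circ$. Restrict each alphabet to $[-m,m]$. A null law on the resulting box, extended by zero, belongs to $\mathcal N$. So $E$ restricts to an e-value on the box, and Theorem 2.2 provides factors $E_i^{(m)}$.

Fix $x$ in the box. The uniform law on the segment joining $x$ to the hyperplane $\{x_i=0\}$, in direction $i$, lies in $\mathcal N_{\{i\}}$. Hence $E_i^{(m)}(x)\le|x_i|+1$. Along a subsequence, all factors converge pointwise, and their limits multiply to $E$.

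Any $p\in\mathcal N_S$ restricts to a multiple, at most 1, of a law satisfying the same constraints on the box. Thus the sum of $p\prod_{i\in S}E_i^{(m)}$ over the box is at most 1. Fatou's lemma finishes the proof. ∎

Part (ii) uses discretization and weak limits of the logarithms of the factors. It is proved in Appendix A.4.

## 5 Miscellaneous technical discussions

In both examples below, every $\mathcal P_i$ is the monotone class on $\{0,1\}$.

### 5.1 Conditioning does not give the factors

Let $E(00)=0$, $E(10)=E(01)=3/2$ and $E(11)=1$. For $p\in\mathcal N$,
$$\mathbb E_pE=1-p(00)+\tfrac12\{p(10)+p(01)\}\le1.$$
Suppose $E(x)\le F(x_1)F'(x_1,x_2)$, where $F$ and each $F'(x_1,\cdot)$ are one-dimensional e-values. Then $F'(1,0)\le1$ and $F'(0,1)\le2$. Hence $F(1)\ge3/2$ and $F(0)\ge3/4$, contradicting $F(0)+F(1)\le2$. The other order fails by symmetry.

A valid factorization takes $E_1$ equal to $0,\tfrac32,1,1$ at $00,10,01,11$, and $E_2(x_1,x_2)=E_1(x_2,x_1)$. Each factor depends on both coordinates.

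### 5.2 The optimal e-power is not submodular

Shearer's inequality is usually deduced from submodularity of entropy. That route is unavailable for (4). Let $q$ be uniform on $\{000,001,011,110\}$.

- The e-value equal to 2 at $110$, to 0 at $010$, and to 1 elsewhere gives $\kappa_{\{1\}}\ge\frac14\log2$.
- The e-value equal to 2 at $110$ and $011$, to 0 at $100$ and $010$, and to 1 elsewhere gives $\kappa_{\{1,2,3\}}\ge\frac14\log4$.
- Averaging $q$ over $\{110,100,010\}$ gives a member of $\mathcal N_{\{1,2\}}$, so $\kappa_{\{1,2\}}\le\frac14\log3$.
- Averaging $q$ over $\{110,011,010\}$ gives a member of $\mathcal N_{\{1,3\}}$, so $\kappa_{\{1,3\}}\le\frac14\log\frac94$.

Since $8>27/4$, we have $\kappa_{\{1\}}+\kappa_{\{1,2,3\}}>\kappa_{\{1,2\}}+\kappa_{\{1,3\}}$.

## 6 Summary

Every e-value for multivariate monotonicity, or for coordinatewise unimodality with given modes, is a product of directional e-values whose subproducts are all valid. On finite alphabets, we classified the closed convex classes with a positive member that have this property. For density-ratio classes on such alphabets, the rule splits every test supermartingale over the coordinates. It also shows that local projections give nearly optimal sequential tests against lattice Markov alternatives. The classification on infinite alphabets, and the case of unknown modes, remain open.

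## A Omitted proofs

### A.1 The degenerate case of Theorem 2.2

Suppose $\mathcal P_2,\dots,\mathcal P_d$ are conditionally simple. For $i\ge2$, let $\Pi_i$ average a function over the cell containing $x_i$, with weights proportional to $\mu_i$. These operators commute, and $\mathbb E_p\Pi_ig=\mathbb E_pg$ for $p\in\mathcal N_{\{i\}}$.

Given $E\in\mathcal N^\circ$, put $F_i=\Pi_{i+1}\cdots\Pi_dE$. Let $E_1=F_1$ and $E_i=F_i/F_{i-1}$ for $i\ge2$, with $0/0=0$. Then $E=\prod_iE_i$, and $\Pi_iE_i\le1$ for $i\ge2$.

For $j<i$, the factor $E_j$ depends on $x_i$ only through its cell. Under $p\in\mathcal N_S$, we can therefore remove the factors with $i\in S\setminus\{1\}$ in decreasing order of $i$, without decreasing the mean of $\prod_{i\in S}E_i$.

It remains to check that $E_1\in\mathcal N_{\{1\}}^\circ$. Fix $x_2,\dots,x_d$ and $p_1\in\mathcal P_1$. Then $\sum_{x_1}p_1(x_1)E_1(x)$ is the mean of $E$ under the product of $p_1$ and the laws $\mu_i(\cdot\mid\text{cell of }x_i)$. This product lies in $\mathcal N$, so the mean is at most 1. ∎

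### A.2 Proof of Lemma 2.7

The inequalities $v(y)\ge r(x,y)v(x)$ are preserved by minima and maxima. So the cone of a density-ratio class is a lattice.

For the converse we use the classical Kakutani–Krein argument. Let $D$ be a lattice, and let $r(x,y)$ be the infimum of $u(y)/u(x)$ over positive $u\in D$. Positive members are dense in $D$, so every member satisfies the inequalities defined by $r$.

Let $v$ be any positive vector satisfying these inequalities, and let $\varepsilon>0$. For each $x,y$, choose a positive $u^{x,y}\in D$ with $u^{x,y}(x)=v(x)$ and $u^{x,y}(y)\le v(y)+\varepsilon$. Then $\bigvee_x\bigwedge_yu^{x,y}$ belongs to $D$ and lies between $v$ and $v+\varepsilon$. Since $D$ is closed, $v\in D$. For nonnegative $v$, first add a small multiple of a positive member of $D$. Thus the class is the density-ratio class defined by $r$.

Now suppose $D$ is also flat, with span $W$ and a positive member $\nu$. For $t\in W$ and small $\varepsilon>0$, the vector $\nu+\varepsilon t$ is a positive member of $D$. Hence so is its maximum with $\nu$, and $t\vee0\in W$. So $W/\nu$ is a vector lattice containing the constants. By the lattice form of the Stone–Weierstrass theorem, it consists of all functions constant on the cells of a partition. ∎

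### A.3 Proof of Lemma 2.8

Let $V$ be the span of $C$, and take interiors and boundaries within $V$. Interior points of $C$ are positive. Since $C$ is closed and not flat, $V\setminus C$ contains a positive vector. The segment joining it to an interior point of $C$ contains a positive boundary point $b$.

Choose an interior point $c$ close to $b$, and let $p$ be a boundary point nearest to $c$ in the Euclidean norm. Since $\|p-c\|\le\|b-c\|$, we can arrange that $p$ is positive. The closed ball in $V$ centered at $c$ and passing through $p$ is contained in $C$.

Let $\ell$ be a nonzero linear functional on $V$ with $\ell\le0$ on $C$ and $\ell(p)=0$. Represent it as $\ell(v)=\sum av/p$ with $a\in V$. Then $\sum a=\ell(p)=0$, so $a$ has entries of both signs. Also $\ell(a)>0$.

The functional $\ell$ supports the ball at $p$. Hence for small $t<0$, the vector $p+ta$ lies in the ball and is fixed by $T_C$. For small $t\ge0$, the vector $q=p+ta$ has the same sum as $p$, and
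$$\sum(q/p)\,p'=\sum p'+t\,\ell(p')\le\sum p'\qquad\text{for all }p'\in C.$$
By (3), $T_Cq=p$. Rescaling $a$ makes both statements valid for $|t|\le1$. ∎

### A.4 Proof of Theorem 4.1(ii)

Translate so that every mode is 0. Let $\Lambda_m$ be the part of the sample space inside $[-m,m]^d$, and divide it into dyadic cubes of side $2^{-m}$. In each coordinate, consider the mass functions on the dyadic intervals that are non-increasing away from 0 on each side. This is a density-ratio class containing the uniform law.

Let $E\in\mathcal N^\circ$. The uniform density on $\Lambda_m$ is null, so $E$ is locally integrable. Its cube averages $E^{(m)}$ converge to $E$ almost everywhere. Discrete null laws correspond to step densities in $\mathcal N$, so $E^{(m)}$ is a discrete e-value.

Factorize it by Theorem 2.2, and regard the factors $E_i^{(m)}$ as step functions vanishing outside $\Lambda_m$. The cube probabilities of any $p\in\mathcal N_S$ satisfy the discrete constraints in the directions $S$. Hence
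$$\int p\prod_{i\in S}E_i^{(m)}\le1.\tag{13}$$

Let $G_j=\{x\in\Lambda_j:E^{(m)}(x)\ge1/j\text{ for all }m\ge j\}$. These sets increase to $\{E>0\}$, up to a null set. Apply (13) with $S=\{i\}$ and $p$ uniform on $\Lambda_j$. It shows that $\log^+E_i^{(m)}$ is bounded in $L^2(G_j)$, uniformly in $m$. On $G_j$, for $m\ge j$,
$$\log E_i^{(m)}\ge-\log j-\sum_{l\ne i}\log^+E_l^{(m)}.$$
So $\log E_i^{(m)}$ is bounded in $L^2(G_j)$ as well.

Along a diagonal subsequence, these logarithms converge weakly in every $L^2(G_j)$ to functions $g_i$. Since $\log E^{(m)}\to\log E$ almost everywhere on $G_j$, we have $\sum_ig_i=\log E$ almost everywhere there. Put $E_i=e^{g_i}$ on $\bigcup_jG_j$, and $E_i=0$ elsewhere.

The functional $g\mapsto\int_{G_j}pe^g$ is convex, and it is lower semicontinuous on $L^2(G_j)$ by Fatou's lemma. It is therefore weakly lower semicontinuous. By (13), $\int_{G_j}p\prod_{i\in S}E_i\le1$ for every nonempty $S$ and every $p\in\mathcal N_S$. Letting $j\to\infty$ completes the proof. ∎
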